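# Cured or uncured? Sharp sample size thresholds for logistic–Weibull cure models with dependent censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delhelle, El Ghouch and Van Keilegom (2026) use covariates to identify a cure model under dependent censoring from its behaviour near time zero. We determine how far this approach can go when the incidence is logistic with a non-zero slope, the covariates are bounded and continuous, and the margins are Weibull with a common constant shape. The early event rate determines the model only up to a reflection that exchanges the probabilities of being cured and uncured. We construct covariate-dependent copulas with bounded densities under which this reflection is undetectable.

We then let the event probability by a fixed time be of order $\varepsilon\to0$ and find the sample sizes needed for uniformly consistent estimation. With a bounded copula density, the incidence coefficients can be estimated up to a common sign exactly when $n\gg\varepsilon^{-1}$. The sign requires $n\gg\varepsilon^{-3}$ if the copula has a Lipschitz density and is free of covariates, and $n\gg\varepsilon^{-1-3/\alpha}$ if it has an $\alpha$-Hölder density, $0<\alpha\le1$, and varies with them. The value $\varepsilon^{-4}$ is already attained, near independence, by the one-parameter Joe and Clayton(180) regression models. All these bounds are sharp on compact sets of marginal parameters, provided the law of administrative censoring is known near zero.

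## 1 Introduction

A mixture cure model separates two questions: whether an individual will ever experience the event (the *incidence*), and when it occurs if it does (the *latency*). The classical specification combines a logistic incidence with a Weibull latency (Farewell, 1982). Li, Taylor and Sy (2001) and Hanin and Huang (2014) study when the two components can be told apart under independent censoring.

When censoring depends on the event time, identification requires further restrictions (Tsiatis, 1975). Czado and Van Keilegom (2023) showed that parametric margins and a parametric copula can suffice. Nonparametric Archimedean copulas have since been identified through an excluded covariate (Tedesco, 2026) and through a bounded radial law (Jimenez and Laverny, 2026). The first and last of these works recover the margins from a limit of the observed sub-densities.

A cure fraction obstructs this step, because the limit at zero reveals only the product of the incidence and a latency rate. Delhelle and Van Keilegom (2024) noted this and assumed a latency with bounded support. Delhelle, El Ghouch and Van Keilegom (2026), henceforth DEV, use a continuous covariate to separate the two factors instead. They also add administrative censoring and let the copula depend on the covariates.

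In this paper we establish the limits of that approach. With a constant Weibull shape, the covariate leaves one ambiguity: the incidence coefficient vector $p$ can be replaced by $-p$. This turns a cure rate of 25% into 75% and reverses every covariate effect on cure. Our main result gives the exact cost of resolving the ambiguity when the latency is long compared with the censoring time, so that events have probability of order $\varepsilon$. For Weibull margins with a common shape, under Assumptions B1–B3 below, the thresholds are as follows. Conditions on the copula density apply near the origin.

| Copula | Target | Estimable if and only if |
|---|---|---|
| Bounded density, may vary with covariates | $p$ up to sign | $n\varepsilon\to\infty$ |
| Lipschitz density, free of covariates | $p$ | $n\varepsilon^3\to\infty$ |
| Joe or Clayton(180), Kendall's tau logistic in the covariates and bounded away from 1 | $p$ | $n\varepsilon^4\to\infty$ |
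| $\alpha$-Hölder density, may vary with covariates | $p$ | $n\varepsilon^{1+3/\alpha}\to\infty$ |
| Bounded density, may vary with covariates | $p$ | never |

Thus a regression on a single dependence parameter can cost more than a fully nonparametric smooth copula that is free of covariates.

Two ingredients have precedents. The reflection rests on an elementary logistic identity, for which we claim no novelty. Products of log-linear and logistic factors arise in presence-only models (Mottier et al., 2026), and related symmetries occur in zero-inflated regression (Tomo, Eguchi and Yoneoka, 2026) and positive-unlabelled learning (Weng and Engelhard, 2026). Moving latent probability mass without changing the observed law goes back to Peterson (1976) and Crowder (1991). To our knowledge, the thresholds and the constructions that attain them are new.

Section 2 sets out the model and Section 3 states the results. Section 4 discusses their scope. All proofs are in the Appendix.

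## 2 The model

Let $T\in(0,\infty]$ be the event time, $C$ the dependent censoring time and $A$ the administrative censoring time. The covariate vector is $X=(1,Z^\top)^\top$. It takes values in a set $\mathcal X$ on which $Z\in\mathbb R^m$ ranges over a bounded rectangle. The variable $A$ is independent of $(T,C,X)$ and may be infinite. We observe $n$ independent copies of $(Y,\Delta_1,\Delta_2,X)$, where $Y=\min(T,C,A)$, $\Delta_1=I(Y=T)$ and $\Delta_2=I(Y=C)$.

The incidence is $\pi(x)=e^{p^\top x}/(1+e^{p^\top x})$, and $p_1$ denotes the slope part of $p$. The margins are
$$F_T(t|x)=\pi(x)\{1-e^{-\varepsilon a(x)t^k}\},\qquad F_C(t|x)=1-e^{-b(x)t^k},\tag{1}$$
with $a(x)=e^{\beta_U^\top x}$ and $b(x)=e^{\beta_C^\top x}$. Write $\beta=(p,\beta_U,\beta_C,k)$ and $q=\pi a$. These are DEV's Weibull margins with a common constant shape. The known factor $\varepsilon>0$ only shifts the intercept of $\beta_U$.

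Given $X=x$, the pair $(T,C)$ has a copula $\mathcal C(\cdot,\cdot|x)$ with density $c$. Suppressing $x$, put $h^1(v|u)=\int_0^vc(u,w)\,dw$ and $h^2(u|v)=\int_0^uc(w,v)\,dw$. Without administrative censoring, the sub-densities of the two types of observation are
$$g_1=f_T\{1-h^1(F_C|F_T)\},\qquad g_2=f_C\{1-h^2(F_T|F_C)\}.\tag{2}$$
Administrative censoring multiplies both by $S_A(t)=P(A\ge t)$.

Fix $L>1$. We use three classes of conditional copulas.

- $\mathcal K_0$ contains those with $c(u,v|x)\le L$ for all $x$ and all $u,v\le1/2$.
- $\mathcal K_\alpha$, for $0<\alpha\le1$, contains the members of $\mathcal K_0$ with $|c(u,v|x)-c(u',v|x)|\le L|u-u'|^\alpha$ for all $x$ and all $u,u',v\le1/2$.
- $\mathcal K_1^*$ contains the members of $\mathcal K_1$ that do not depend on $x$.

Throughout $\mathcal K_0$, both $h$-terms in (2) tend to zero as $t\to0$, as DEV's Assumptions A2 and A3 require.

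Finally, the *reflection* of $\beta$ is
$$\beta^\dagger=(-p,\ \beta_U+p,\ \beta_C,\ k).$$
It satisfies $\pi^\dagger=1-\pi$ and $a^\dagger=ae^{p^\top x}$, and therefore $q^\dagger=q$.

## 3 Identifiability and parameter estimation

### 3.1 Identifiability of the model

Let $f_U$ be the latency density. DEV's Assumption A6 states that
$$\lim_{t\to0}\frac{\pi(x)f_U(t|x)}{\tilde\pi(x)\tilde f_U(t|x)}=1\tag{3}$$
can hold for all $x$ only if the parameters coincide. Their Remark 3.1 obtains this for Weibull and Gamma latencies unless the shape function has a special form, which they regard as having no practical relevance. Our first result shows that the special form is a constant.

**Theorem 3.1 (Failure of A6).** *Let $Z$ have a Lebesgue density and let the incidence be logistic. Let the latency be Weibull or Gamma, with log-linear scale $\lambda(x)$ and log-linear shape $k(x)$. Two distinct values of the incidence and latency parameters satisfy (3) for almost all $x$ if and only if the following three conditions hold: they share a constant shape $k$; $\tilde\lambda=\lambda(\tilde\pi/\pi)^{1/k}$; and either $\tilde p=-p$ or $p_1=\tilde p_1=0$.*

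This concerns one limit only. The next theorem shows that the entire observed law can be unchanged by the reflection, even with unlimited follow-up and almost independent censoring.

**Theorem 3.2 (An undetectable reflection).** *In model (1), put $d=\varepsilon|a-a^\dagger|/b$ and assume $d(x)\le e^{-|p^\top x|}$ on $\mathcal X$. This holds for all small $\varepsilon$. Then there are conditional copulas $\mathcal C$ and $\mathcal C^\dagger$ such that:*

*a. $(\beta,\mathcal C)$ and $(\beta^\dagger,\mathcal C^\dagger)$ give the same law of $(Y,\Delta_1,\Delta_2,X)$, whatever the laws of $X$ and $A$;*

*b. both densities are at most $1+d$ on $[0,1/2]^2$ and at most $\max(2,e^{|p^\top x|})$ on $[0,1]^2$;*

*c. both copulas have Kendall's tau at most $8\varepsilon qd/b=O(\varepsilon^2)$ in absolute value.*

For example, take $k=b=1$ at some covariate value. A cure rate of 75% with latency rate 0.3 under independent censoring gives exactly the same data as a cure rate of 25% with latency rate 0.1 under a copula with $|\tau^K|\le0.12$.

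In $\mathcal K_0$ we have $g_1(t|x)\sim\varepsilon q(x)kt^{k-1}$ as $t\to0$, so $q$ is identified. If $Z$ has a density, $p_1\ne0$ and $1+d\le L$, the identified set for $p$ in Theorem 3.2 is therefore exactly $\{p,-p\}$.

### 3.2 Parameter estimation

For smoother copulas, the question is how many observations are needed to detect the reflection. Let $H^2=\int(\sqrt{dP}-\sqrt{dP^\dagger})^2$ be the squared Hellinger distance between the laws of one observation under $(\beta,\mathcal C)$ and $(\beta^\dagger,\mathcal C^\dagger)$.

**Theorem 3.3 (Lower bounds).** *Fix $\beta$ in model (1) and any laws of $X$ on $\mathcal X$ and of $A$. Let $\varepsilon\to0$.*

*a. If $\mathcal C=\mathcal C^\dagger$ is the independence copula, or a fixed Frank, Joe or Clayton(180) copula, then $H^2=O(\varepsilon^3)$.*

*b. Consider the Joe or the Clayton(180) family with DEV's link $\tau^K(x)=e^{\tau^\top x}/(1+e^{\tau^\top x})$. There are coefficient vectors $\tau$ and $\tau^\dagger$, both giving a Kendall's tau of order $\varepsilon$, for which $H^2=O(\varepsilon^4)$.*

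*c. For $0<\alpha\le1$ and $\mathcal C$ the independence copula, there is $\mathcal C^\dagger\in\mathcal K_\alpha$ for which $H^2=O(\varepsilon^{1+3/\alpha})$.*

Part (b) comes from a second symmetry. For $k=1$ and a small dependence parameter $\theta$, both families give $g_1\approx\varepsilon q\exp\{-(b+\varepsilon a+\theta b)t\}$. The link makes $\theta b$ log-linear to first order, so $\theta b$ and $\varepsilon a$ can exchange roles.

To show that these exponents are optimal, we use the following conditions.

**Assumptions.**

- B1. $Z$ has a fixed Lebesgue density, which may be unknown.
- B2. $\beta$ lies in a compact set $\mathcal B$ that has non-empty interior and is invariant under reflection. On $\mathcal B$, $k>0$ and $p_1\neq0$.
- B3. $A>0$ has a fixed law, and $S_A$ is known near zero.

Assumption B3 holds, for instance, if every individual has some minimum follow-up. Let $\varepsilon=\varepsilon_n\to0$. We call $p$ *estimable* in a copula class if some estimator satisfies $|\hat p-p|\to0$ in probability, uniformly over $\mathcal B$ and that class. For estimability *up to sign*, the loss is $\min(|\hat p-p|,|\hat p+p|)$.

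**Theorem 3.4 (Sharp thresholds).** *Assume model (1) and B1–B3.*

*a. In $\mathcal K_0$, $p$ is estimable up to sign if and only if $n\varepsilon\to\infty$.*

*b. In $\mathcal K_1^*$, $p$ is estimable if and only if $n\varepsilon^3\to\infty$.*

*c. In $\mathcal K_\alpha$, $0<\alpha\le1$, $p$ is estimable if and only if $n\varepsilon^{1+3/\alpha}\to\infty$.*

*d. In $\mathcal K_0$, $p$ is not estimable along any sequence $\varepsilon_n\to0$.*

**Corollary 3.1 (Parametric copulas).** *Under the same assumptions, fix $\tau_{\max}\in(0,1)$ and allow all copula coefficients with $|\tau^K(x)|\le\tau_{\max}$ on $\mathcal X$. In the Frank, Joe and Clayton(180) models with constant Kendall's tau, $p$ is estimable if and only if $n\varepsilon^3\to\infty$. In the Joe and Clayton(180) models with the link of Theorem 3.3(b), it is estimable if and only if $n\varepsilon^4\to\infty$.*

**Remark 3.1.** If $nH^2\to0$, the two error probabilities of any test between the reflected models sum to at least $1-o(1)$. So for $\varepsilon^{-1}\ll n\ll\varepsilon^{-3}$, the size of each covariate effect on cure can be estimated consistently, but its direction cannot be determined better than by a coin toss. This applies to maximum likelihood, and it holds even when censoring is known to be independent.

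## 4 Discussion and future research

The results describe what covariates contribute in model (1). They reduce the ambiguity in the incidence to two points as soon as the expected number of events diverges. Choosing between these points takes at least $\varepsilon^{-2}$ times as much data, and the cost can rise further when covariates also enter the copula.

DEV's identification theorem is conditional on its assumptions and is not contradicted. Their application, in which about 62% of patients experience the event, is also far from the regime $\varepsilon\to0$.

The lower bounds remain valid in any larger model, including DEV's model with separate, covariate-dependent shapes. The matching upper bounds are proved only for a common constant shape. They do not cover copula densities that are unbounded at the origin, such as the positively dependent Gumbel and Gaussian ones. For the Frank family with a covariate-dependent parameter, our results only place the threshold between $\varepsilon^{-3}$ and $\varepsilon^{-4}$. We leave these cases open.

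## Appendix: Proofs

The letter $K$ denotes a constant that may change between occurrences. All bounds are uniform in $x\in\mathcal X$.

In the proofs of Theorems 3.2 and 3.3 the two models share $k$, so the time change $t\mapsto t^k$ lets us take $k=1$. There we also take $A=\infty$. Administrative censoring applies the same randomisation to both laws, so it preserves equality and cannot increase $H^2$. We write $S_C=1-F_C$.

### Proof of Theorem 3.1

As $t\to0$, the Weibull density is equivalent to $k\lambda^{-k}t^{k-1}$ and the Gamma density to $\lambda^{-k}t^{k-1}/\Gamma(k)$. Hence (3) holds if and only if $k=\tilde k$ and
$$\log\pi-\log\tilde\pi=k\log(\lambda/\tilde\lambda).\tag{4}$$
This proves sufficiency.

For necessity, both identities extend by analyticity from a set of positive measure to all $z\in\mathbb R^m$. Along any line, parametrised by $s$, the second derivative of the left side of (4) tends to zero as $s\to\pm\infty$. That of the right side has the form $e^{\gamma s}(c_0+c_1s)$, so it must vanish identically. Both sides of (4) are therefore affine.

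If $\lambda=\tilde\lambda$, then $p=\tilde p$ and the parameters coincide. So $\log(\lambda/\tilde\lambda)$ is a non-zero affine function. Then $k$ is constant, since otherwise the right side of (4) would grow exponentially along some line.

The Hessian of the left side vanishes, which gives
$$\pi(1-\pi)\,p_1p_1^\top=\tilde\pi(1-\tilde\pi)\,\tilde p_1\tilde p_1^\top .$$
Either both slopes are zero, or $\tilde p_1=\gamma p_1\neq0$ and $\pi(1-\pi)=\gamma^2\tilde\pi(1-\tilde\pi)$. In the second case, maximising over $z$ gives $\gamma^2=1$. Since $\pi(1-\pi)$ is strictly decreasing in $|p^\top x|$, we get $|p^\top x|=|\tilde p^\top x|$ for all $z$, so $\tilde p=\pm p$. The plus sign would force $\lambda=\tilde\lambda$. ∎

### Proof of Theorem 3.2

Fix $x$. Label the two margins of $T$ by $+$ and $-$, so that $\pi^+\ge1/2\ge\pi^-$. Because $q^\dagger=q$, their densities satisfy $f^-(t)=f^+(t)e^{-dbt}$. Put $e=f^+-f^-\ge0$. Then
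$$\frac{e(t)S_C(t)}{F_C(t)}=f^+(t)\,\frac{1-e^{-dbt}}{e^{bt}-1}\le d\,f^+(t).\tag{5}$$

Give the $-$ model the independence copula. In the $+$ model, let $C$ have density $f_C$. Given $C=y$, let $T$ have density
$$f^-(t)+\frac{e(t)}{F_C(t)}I(t>y)$$
on $(0,\infty)$, and let its mass at infinity be
$$J(y)=1-\pi^--\int_y^\infty\frac{e}{F_C}=1-\pi^++\int_0^ye-\int_y^\infty\frac{eS_C}{F_C}.$$
By (5), $J\ge1-\pi^+-d\pi^+$. This is non-negative because $(1-\pi^+)/\pi^+=e^{-|p^\top x|}\ge d$. The conditional law is therefore well defined. Integrating over $y$ shows that $T$ has the required density $f^-+e=f^+$.

On $\{t<y\}$ the joint density is $f^-(t)f_C(y)$. Hence $g_1=f^-S_C$ and $g_2=f_C(1-F^-)$, exactly as in the $-$ model. This proves (a).

To obtain a copula, give each cured individual a first coordinate that is uniform on $(\pi^+,1)$ and independent of $C$. The copula density is the ratio of the joint law to the product of the margins. It is at most $1$ on $\{t<y\}$, at most $1+d$ on $\{y<t<\infty\}$ by (5), and at most $(1-\pi^-)/(1-\pi^+)=e^{|p^\top x|}$ on $\{t=\infty\}$. The last region corresponds to $u>\pi^+\ge1/2$. This proves (b).

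Let $\iota=\int eS_C\le\int_0^\infty\varepsilon q\,dbt\,e^{-bt}dt=\varepsilon qd/b$. The three regions contribute $\iota$, $\iota$ and at most $2\iota$ to $\iint|c-1|$. Kendall's tau is the expectation of a function of two independent pairs that is bounded by one, and it vanishes under independence. Thus $|\tau^K|\le2\iint|c-1|\le8\iota$, which proves (c). ∎

### Proof of Theorem 3.3

We first record some bounds for two copula families. Write $\bar u=1-u$, $\bar v=1-v$ and $y=-\log\bar v$.

**Lemma A.1.** *Consider the Clayton(180) copula with parameter $\theta$, or the Joe copula with parameter $1+\theta$. Then $1-h^1(v|0)=\bar v^{1+\theta}$. Uniformly for bounded $\theta>0$, $u\le u_1<1$ and $v<1$, the density is bounded and*
$$\big|\partial_u\log\{1-h^1(v|u)\}\big|+\Big|\partial_u\log\frac{1-h^2(u|v)}{\bar u}\Big|\le K\theta(1+y).$$
*Moreover, $\tau^K=c_0\theta+O(\theta^2)$ for some $c_0>0$.*

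*Proof.* For Clayton(180), $1-h^1=\{1+\bar u^\theta(\bar v^{-\theta}-1)\}^{-(1+\theta)/\theta}$, and symmetrically for $h^2$. Put $w=\bar u^\theta(e^{\theta y}-1)$ and $j=w/(1+w)$, so that $0\le j\le1-e^{-\theta y}\le\theta y$. Differentiation gives
$$\partial_u\log(1-h^1)=\frac{(1+\theta)j}{\bar u},\qquad\partial_u\log(1-h^2)=-\frac{(1+\theta)(1-j)}{\bar u}.$$
The stated inequality follows, as does $c=\partial_uh^2\le(1+\theta)/\bar u$. Here $\tau^K=\theta/(\theta+2)$.

For Joe, put $\gamma=1+\theta$ and $B=\bar u^\gamma+\bar v^\gamma-\bar u^\gamma\bar v^\gamma\in[\bar u^\gamma,1]$. Then $\mathcal C=1-B^{1/\gamma}$, and
$$h^1=(1-\bar v^\gamma)\{1+\bar v^\gamma(\bar u^{-\gamma}-1)\}^{-\theta/\gamma},\qquad c=\bar u^\theta\bar v^\theta B^{1/\gamma-2}(\theta+B).$$
Thus $1-h^1\ge\bar v^\gamma$ and $|\partial_uh^1|\le\theta\bar v^\gamma\bar u^{-\gamma-1}$, which bounds the first term.

The density is bounded and equals $1+O(\theta(1+y))$, so $1-h^2=\bar u+O(\theta(1+y))$. By symmetry $1-h^2\ge\bar u^\gamma$. These facts bound the second term, which is $|1/\bar u-c/(1-h^2)|$.

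Finally, $\tau^K=1-4\sum_{i\ge1}[i(\gamma i+2)\{\gamma(i-1)+2\}]^{-1}$ (Hofert, Mächler and McNeil, 2012). This is smooth in $\gamma$, vanishes at $\gamma=1$ and has a positive derivative. ∎

Write $f=\varepsilon qe^{-\varepsilon at}$ and $f^\dagger=\varepsilon qe^{-\varepsilon a^\dagger t}$ for the two densities of $T$. Their integrals $F$ and $F^\dagger$ are at most $\min(\varepsilon qt,u_1)$ for some $u_1<1$, and
$$|F-F^\dagger|\le K\varepsilon^2t^2.\tag{6}$$
If the copula densities are bounded for $u\le u_1$, then $g_1\le K\varepsilon e^{-bt}$ and $g_2\le be^{-bt}$ in both models. The inequality $(\sqrt g-\sqrt{g'})^2\le\max(g,g')\log^2(g/g')/4$ then gives
$$H^2\le K\,E\int_0^\infty\Big(\varepsilon\log^2\frac{g_1}{g_1^\dagger}+\log^2\frac{g_2}{g_2^\dagger}\Big)e^{-bt}\,dt.\tag{7}$$

**Part (a).** For $u\le u_1$, each listed copula has a bounded density and satisfies $|\partial_u\log(1-h^j)|\le K(1+y)$ for $j=1,2$. For Joe and Clayton(180) this is Lemma A.1. For Frank and independence, $c$ is smooth and positive on $[0,1]^2$, and the claim follows from $1-h^1=\int_v^1c$ and $1-h^2=\int_u^1c$.

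With $y=bt$, (2) and (6) give $\log(g_1/g_1^\dagger)=O(\varepsilon(1+t)^3)$ and $\log(g_2/g_2^\dagger)=O(\varepsilon^2(1+t)^3)$. By (7), $H^2=O(\varepsilon^3)$.

**Part (b).** Choose the linear predictors
$$\tau^\top x=\log(c_0\varepsilon a^\dagger/b),\qquad\tau^{\dagger\top}x=\log(c_0\varepsilon a/b).$$
Both right sides are linear in $x$. By Lemma A.1, $\theta b=\varepsilon a^\dagger+O(\varepsilon^2)$ and $\theta^\dagger b=\varepsilon a+O(\varepsilon^2)$. Integrating the lemma's inequality from $u=0$ to $u=F(t)$ gives
$$\log g_1=\log(\varepsilon q)-(b+\varepsilon a+\varepsilon a^\dagger)t+O(\varepsilon^2(1+t)^2),$$
$$\log g_2=\log f_C+\log(1-F)+O(\varepsilon^2(1+t)^2).$$
The first expansion holds unchanged for $g_1^\dagger$. The second holds for $g_2^\dagger$ with $F^\dagger$ in place of $F$. By (6), both log-ratios are $O(\varepsilon^2(1+t)^2)$, and (7) gives $H^2=O(\varepsilon^4)$.

**Part (c).** We match $g_1$ exactly up to a late time, and $g_2$ exactly except on an additional early interval. Let $\eta=M\varepsilon^{1/\alpha-1}$, where the constant $M$ is chosen below. Fix three smooth functions:

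- $\chi$ takes values in $[0,1]$, equals $1$ on $[0,1]$ and vanishes on $[2,\infty)$;
- $\psi_1(u)=u$ on $[0,1/2]$, and $\psi_1(1)=0$;
- $\psi_2$ is supported in $[1/2,2]$ and equals $1$ near $1$.

Define
$$\varphi=S_C\,(1-f/f^\dagger),\qquad\Phi=S_C\,(F^\dagger-F)-\varphi F^\dagger .$$
With $t=F_C^{-1}(v)$, set $\mathcal C^\dagger(u,v)=uv+W(u,v)$, where
$$W(u,v)=\chi(\sqrt\varepsilon\,t)\Big[\varphi(t)\psi_1(u)+\{1-\chi(t/\eta)\}\,\Phi(t)\,\psi_2\Big(\frac u{F^\dagger(t)}\Big)\Big].$$

*The function $\mathcal C^\dagger$ is a copula.* For $t\le2\varepsilon^{-1/2}$ we have $F^\dagger\asymp\varepsilon t$ and $f^\dagger/F^\dagger\le K/t$, as well as
$$|\varphi|\le K\varepsilon tS_C,\quad|\varphi'|\le K\varepsilon(1+t)S_C,\quad|\Phi|\le K\varepsilon^2t^2S_C,\quad|\Phi'|\le K\varepsilon^2t(1+t)S_C.$$
The derivatives of both cut-offs are at most $K/t$ in absolute value. Since $\partial_v=(bS_C)^{-1}\partial_t$, it follows that
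$$|W_{uv}|\le K\varepsilon(1+t)\le K\sqrt\varepsilon ,$$
with $K$ independent of $M$. For small $\varepsilon$, $W$ vanishes on all four sides of the unit square. So $\mathcal C^\dagger$ is a copula with density $1+W_{uv}\in(0,L]$.

*It belongs to $\mathcal K_\alpha$.* On $[0,1/2]^2$, $t$ is bounded, so $|W_{uv}|\le K\varepsilon$. Only the $\psi_2$-term of $W_{uv}$ depends on $u$ there. That term vanishes for $t<\eta$, and differentiating it in $u$ costs a factor $1/F^\dagger\le K/(\varepsilon\eta)$. Hence
$$|W_{uv}(u,v)-W_{uv}(u',v)|\le K\min\Big(\varepsilon,\frac{|u-u'|}\eta\Big)\le K\varepsilon^{1-\alpha}\eta^{-\alpha}|u-u'|^\alpha=KM^{-\alpha}|u-u'|^\alpha .$$
Fix $M$ so large that $KM^{-\alpha}\le L$.

*The observed laws are close.* Let $t\le\varepsilon^{-1/2}$. At the point $(F^\dagger(t),F_C(t))$ we have $W_u=\varphi$. Therefore $g_1^\dagger=f^\dagger(S_C-\varphi)=fS_C=g_1$. At the same point,
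$$P^\dagger(Y>t|x)=(1-F^\dagger)S_C+W=(1-F)S_C-\chi(t/\eta)\Phi(t).$$
Differentiating gives $g_2^\dagger-g_2=\{\chi(t/\eta)\Phi\}'$. This vanishes for $t>2\eta$. For $t\le2\eta$ it is $O(\varepsilon^2t)$, and $g_2$ is bounded below there. The event $\{Y>\varepsilon^{-1/2}\}$ has conditional probability at most $e^{-b/\sqrt\varepsilon}$ in both models, which is negligible. Consequently $H^2=O(\varepsilon^4\eta^3)=O(\varepsilon^{1+3/\alpha})$. ∎

### Proof of Theorem 3.4: necessity

For $n$ observations, the two error probabilities of any test sum to at least $\frac12(1-H^2/2)^{2n}$, and also to at least $1-\sqrt nH$ (Tsybakov, 2009, Section 2.4). The second bound gives Remark 3.1. The first shows that two fixed parameter values cannot be distinguished consistently if $nH^2$ is bounded along a subsequence.

Necessity in (b) and (c) now follows from Theorem 3.3(a) with the independence copula and from Theorem 3.3(c). Part (d) follows from Theorem 3.2, since $1+d\le L$ for small $\varepsilon$.

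For (a), take the independence copula and two points of $\mathcal B$ that differ only in $p$, with $\tilde p\ne\pm p$. Both event sub-densities have mass $O(\varepsilon)$, and $\log(g_2/\tilde g_2)=O(\varepsilon t)$. So $H^2=O(\varepsilon)$. ∎

### Proof of Theorem 3.4: sufficiency

Let $\kappa$ equal $1$, $3$ and $1+3/\alpha$ in cases (a), (b) and (c), and suppose $N=n\varepsilon^\kappa\to\infty$. With the convention $\alpha=1$ in cases (a) and (b), define
$$\ell=\max(\varepsilon,N^{-1/6}),\qquad\eta=\ell\,\varepsilon^{1/\alpha-1},\qquad\rho=N^{1/8}n^{-1/2}.$$
Then $\ell\to0$, $\varepsilon^{1/\alpha}\le\eta\to0$ and $\rho^2=o(\varepsilon^\kappa\ell^3)$. In particular,
$$\rho^2=o(\varepsilon\eta)\text{ in all cases},\qquad\rho^2=o(\varepsilon^3\eta^3)\text{ in (b)},\qquad\rho^2=o(\varepsilon^4\eta^3)\text{ in (c)}.\tag{8}$$

**The estimator.** Let $\mathcal D$ be the VC class of sets $\{(t,x):x\in R,\ \log t\le\xi^\top x\}$, where $R\subset\mathcal X$ is a rectangle and $\xi\in\mathbb R^{m+1}$. Let $Q_n$ be the empirical law of the covariates. Put
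$$\hat G_j(D)=\frac1n\sum_{i=1}^n\frac{\Delta_{ji}\,I\{(Y_i,X_i)\in D\}}{S_A(Y_i)},\qquad G_j(D)=\iint_Dg_j(t|x)\,dt\,dQ_n(x).$$
Call a model $(\beta,\mathcal C)$ in the class *accepted* if
$$|\hat G_1(D)-G_1(D)|\le\rho\sqrt{\varepsilon\eta},\qquad|\hat G_2(D)-G_2(D)|\le\rho\sqrt\eta\tag{9}$$
for all $D\in\mathcal D$ contained in $\{t^k\le\eta\}$. Let $\hat p$ be the incidence vector of any accepted model, and zero if there is none. Probabilities are read as outer probabilities where needed.

For a VC class of functions with envelope $V$, the expected supremum of the centred sample mean is at most $K(EV^2/n)^{1/2}$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Under the true model, $EV^2$ is $O(\varepsilon\eta)$ for $j=1$ and $O(\eta)$ for $j=2$. Also $G_j=E(\hat G_j|X_1,\dots,X_n)$, and by Jensen's inequality this conditional centring at most doubles the bound. Markov's inequality shows that the true model is accepted with probability at least $1-KN^{-1/8}$, uniformly over the class.

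The measures $Q_n$ converge weakly, in probability, to the fixed law $Q$ of $X$. By compactness of $\mathcal B$, it therefore suffices to prove the following deterministic claim.

*Claim. Suppose $Q_n\to Q$ weakly, and two sequences of models satisfy (9) with the same $\hat G_j$. If their marginal parameters converge, the limits satisfy $\tilde p=\pm p$ in case (a) and $\tilde p=p$ in cases (b) and (c).*

We suppress the index $n$ and pass to subsequences freely. By B1, rectangles are continuity sets of $Q$.

By symmetry, assume $r=\tilde k/k\ge1$. Use the time scale $s=t^k/\eta$, and take all densities with respect to $s$. Put $\omega=\eta^{r-1}\le1$. The margins become
$$F_T=\pi(1-e^{-\varepsilon\eta as}),\quad F_C=1-e^{-\eta bs},\quad\tilde F_T=\tilde\pi(1-e^{-\varepsilon\eta\omega\tilde as^r}),\quad\tilde F_C=1-e^{-\eta\omega\tilde bs^r}.$$
Both models satisfy (9) on sets contained in $\{s\le1\}$. On such sets,
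$$|G_1-\tilde G_1|\le2\rho\sqrt{\varepsilon\eta},\qquad|G_2-\tilde G_2|\le2\rho\sqrt\eta.\tag{10}$$

**Step 1: the first order, and case (a).** For $s\le1$, the $h$-terms in (2) are $O(\eta)$. Apply the second bound in (10) to $\{s\le\sigma,\ x\in R\}$ with $\sigma\le1$, and divide by $\eta$:
$$\sigma\int_Rb\,dQ_n-\omega\sigma^r\int_R\tilde b\,dQ_n=O(\eta+\rho/\sqrt\eta)=O(\eta+\sqrt\varepsilon).$$
Taking $R=\mathcal X$ and $\sigma=1$ shows that $\omega$ is bounded below. Comparing with $\sigma=1/2$ gives $r-1=O(\eta+\sqrt\varepsilon)$. Since $\eta\ge\varepsilon^{1/\alpha}$, we get $\log\omega=(r-1)\log\eta\to0$. Hence $k=\tilde k$ and $b=\tilde b$ in the limit.

The first bound in (10), divided by $\varepsilon\eta$, likewise gives $q=\tilde q$ in the limit. By Theorem 3.1 and $p_1\ne0$, the limiting parameters are equal or are reflections of each other. This proves case (a).

In the other two cases it remains to show that $a=\tilde a$ in the limit, because $\pi=q/a$.

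**Step 2: eliminating the copula.** Let $F_Y=\int_0^s(g_1+g_2)$. With $u=F_T$ and $v=F_C$, we have $F_Y=u+v-\mathcal C(u,v)$. So (2) gives the identity
$$F_Y-F_C-\frac{F_T}{f_T}\,g_1=u\,h^1(v|u)-\mathcal C(u,v)=\int_0^u\!\!\int_0^v\{c(u,w)-c(u',w)\}\,dw\,du' .$$
In $\mathcal K_\alpha$, the right side is at most $Lu^{1+\alpha}v$ in absolute value. For the second model,
$$\frac{\tilde F_T}{\tilde f_T}=\frac sr\Big\{1+\tfrac12\varepsilon\eta\omega\tilde as^r+O(\varepsilon^2\eta^2)\Big\},\qquad\tilde g_1=\varepsilon\eta\omega\tilde q\,rs^{r-1}\{1+O(\eta)\}.$$
Therefore
$$\tilde F_Y-\frac sr\,\tilde g_1=\tilde F_C+\tfrac12\varepsilon^2\eta^2\omega^2\tilde q\tilde a\,s^{2r}+O(\varepsilon^{1+\alpha}\eta^{2+\alpha}).\tag{11}$$
The first model satisfies the same relation with $r=\omega=1$.

Define the vector $\delta$ by $\omega\tilde b=be^{\delta^\top x}$, and put $\zeta=|\delta|+|r-1|$. By Step 1, $\zeta\to0$. Uniformly for $s\le1$,
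$$\tilde F_C-F_C=\eta bs\{\delta^\top x+(r-1)\log s\}+o(\eta\zeta).$$
Subtract the two versions of (11) and integrate over $s\le\sigma$ and $x\in R$. Since $\int_0^\sigma sg_1\,ds=\sigma\int_0^\sigma g_1-\int_0^\sigma\!\int_0^sg_1$, the bounds (10) show that the integrated left sides differ by $O(\rho\sqrt\eta+\varepsilon\eta\zeta)$. Dividing by $\eta$ gives
$$\int_R\int_0^\sigma\Big[bs\{\delta^\top x+(r-1)\log s\}+\frac{\varepsilon^2\eta}2(\omega^2\tilde q\tilde as^{2r}-qas^2)\Big]ds\,dQ_n=o(\zeta)+O(e_n),\tag{12}$$
where $e_n=(\varepsilon\eta)^{1+\alpha}+\rho/\sqrt\eta$.

It follows that
$$\zeta=O(\varepsilon^2\eta+e_n).\tag{13}$$
Otherwise, we could divide (12) by $\zeta$ and pass to a limit. This would give a non-zero pair $(\delta_*,r_*)$ with $\delta_*^\top x+r_*\log s=0$ for almost all $(s,x)$, contradicting B1.

**Step 3: case (c).** Here $(\varepsilon\eta)^{1+\alpha}=\ell^\alpha\varepsilon^2\eta$. Together with (8), this gives $e_n=o(\varepsilon^2\eta)$, so $\zeta=O(\varepsilon^2\eta)$. Divide (12) by $\varepsilon^2\eta$ and pass to a limit. For some $(\delta_*,r_*)$,
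$$bs(\delta_*^\top x+r_*\log s)+\tfrac12q(\tilde a-a)s^2=0\quad\text{for almost all }(s,x).$$
The functions $s$, $s\log s$ and $s^2$ are linearly independent, so $a=\tilde a$.

**Step 4: case (b).** Now (8) and (13) give $\zeta=o(\varepsilon\eta)$. Fix $\sigma>0$ no larger than the minimum of $b$ over $\mathcal B\times\mathcal X$. The set $D=\{x\in R,\ bs\le\sigma\}$ belongs to $\mathcal D$ and lies in $\{s\le1\}$. Define
$$\Psi(\sigma)=\int_0^\sigma\{1-h^1(1-e^{-\eta w}|0)\}\,dw,\qquad\mu(R)=\int_R\frac qb\,dQ_n,\qquad\nu(R)=\int_R\frac{qa}{b^2}\,dQ_n .$$
Because the copula is free of covariates, $\Psi$ does not depend on $x$. It satisfies $\Psi(\sigma)=\sigma+O(\eta)$. Substituting $w=bs$ and using $|h^1(v|u)-h^1(v|0)|\le Luv$, we find
$$\frac{G_1(D)}{\varepsilon\eta}=\Psi(\sigma)\mu(R)-\tfrac12\varepsilon\eta\,\sigma^2\nu(R)+O(\varepsilon\eta^2).$$

The same expansion, with tildes, holds for $\tilde G_1$ on $\tilde D=\{x\in R,\ \omega\tilde bs^r\le\sigma\}$. For each $x$, the endpoints of $D$ and $\tilde D$ differ by $O(\zeta)$. Hence $\tilde G_1(D)-\tilde G_1(\tilde D)=O(\varepsilon\eta\zeta)=o(\varepsilon^2\eta^2)$. By (8) and (10), also $G_1(D)-\tilde G_1(D)=o(\varepsilon^2\eta^2)$. Thus
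$$\Psi(\sigma)\mu(R)-\tilde\Psi(\sigma)\tilde\mu(R)=\tfrac12\varepsilon\eta\,\sigma^2(\nu-\tilde\nu)(R)+o(\varepsilon\eta).$$
Eliminate $\tilde\Psi$ by using the same equation with $R=\mathcal X$:
$$\Psi(\sigma)\,\frac{\mu(R)\tilde\mu(\mathcal X)-\mu(\mathcal X)\tilde\mu(R)}{\varepsilon\eta}=\frac{\sigma^2}2\Big[(\nu-\tilde\nu)(R)\,\tilde\mu(\mathcal X)-(\nu-\tilde\nu)(\mathcal X)\,\tilde\mu(R)\Big]+o(1).$$
Neither the fraction on the left nor the bracket depends on $\sigma$, and $\Psi(\sigma)\to\sigma$. Using two different values of $\sigma$ shows that both tend to zero.

In the limit, $\nu-\tilde\nu$ is therefore proportional to $\mu$. This means $a-\tilde a=c_*b$ almost surely for a constant $c_*$, and by analyticity the equality holds on all of $\mathbb R^m$. If the limits were reflections of each other, it would read $a(1-e^{p^\top x})=c_*b$. Since $p_1\ne0$, the left side changes sign on $\mathbb R^m$, while the right side does not. The limits are therefore equal, which proves the claim. ∎

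### Proof of Corollary 3.1

The three copula densities are smooth in $(u,v)\in[0,1/2]^2$ and in the parameter, including at independence. For $L$ large enough, the models with constant Kendall's tau therefore lie in $\mathcal K_1^*$, and the regression models lie in $\mathcal K_1$. Sufficiency follows from Theorem 3.4(b) and (c). Necessity follows from Theorem 3.3(a) and (b) and the testing bound above. ∎
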